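# Cross-classified sampling with known margins: when crossing beats two-stage sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-classified sampling observes a two-dimensional population on the product of a sample of rows and a sample of columns. With the Horvitz-Thompson estimator, it is usually less accurate than two-stage sampling. We show that this ranking can be reversed, by an unbounded factor, when the row and column totals of a bounded auxiliary variable are known.

For simple random sampling with sampling fractions at most 1/4, we determine the minimax risk of both designs over all estimators, up to absolute constants. The classes of populations are indexed by the part of the row and column effects that the auxiliary variable leaves unexplained. When this part is negligible, an $n\times n$ crossed sample has a risk of order $n^{-2}$, which no non-adaptive design with $n^2$ cells can improve. Two-stage sampling with the same sizes is then worse by a factor of exact order $\min(n,f^{-1/2})$, where $f$ is the sampling fraction of columns.

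The rate of the crossed design is attained by a linear, design-unbiased estimator. Under a bounded exchangeable model with sample sizes of the same order, we obtain its asymptotic variance. When this variance is non-zero, we prove asymptotic normality and, for an infinite population and an auxiliary variable with smooth additive noise, asymptotic efficiency.

**Some key words:** auxiliary information, calibration, minimax risk, optimal design, ordered estimator, two-stage sampling.

**Short title:** Cross-classified sampling with known margins

## 1 Introduction

The French ELFE cohort recruited its children in 320 maternity units, all surveyed on the same 25 days. Price statisticians proceed in a similar way when they follow one list of items in every sampled outlet (Dalén and Ohlsson, 1995). In such populations, an auxiliary variable may be unknown cell by cell while its margins are available. A register may give the number of births per maternity and per day, or the turnover per outlet and per item. It is natural to ask how accurate a survey can be made with this information, and which design makes the best use of it.

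Crossing two independent samples is called Cross-Classified Sampling (CCS); see Ohlsson (1996) and Skinner (2015). Juillard, Chauvet and Ruiz-Gazen (2017) developed the theory of the Horvitz-Thompson (HT) estimator for this design. With $n$ maternities and $n$ days, the variance of an estimated mean is typically of order $1/n$, although $n^2$ cells are observed. They found that CCS generally loses efficiency relative to two-stage sampling, and they left calibration as an open problem. Related work on two-way clustering, such as Menzel (2021), concerns inference from the sample mean. We are not aware of any comparison of the two designs that allows for auxiliary margins and for arbitrary estimators.

The present paper gives such a comparison. It rests on the following observation. Under CCS, all the sampled maternities are seen on the same days, so each sampled day with a known total provides a calibration variable for the sample of maternities. Likewise, each sampled maternity provides one for the sample of days. A single auxiliary variable thus acts as a growing family of calibration variables. It can remove both cluster effects, even when it is uncorrelated with the variable of interest. Under two-stage sampling, this mechanism only works through the days that maternities share by chance.

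Our main result, Theorem 2, gives the minimax rates of both designs under simple random sampling, for all sample sizes with sampling fractions at most 1/4. Theorem 3 shows that, on the same classes of populations, replicated CCS is rate-optimal among all non-adaptive designs with a given budget of maternities and cells. Theorems 4 and 5 complement these worst-case results with the exact first-order variance under a superpopulation model.

Several ingredients are borrowed. Calibration is due to Deville and Särndal (1992), and ridge weighting to Bardsley and Chambers (1984). Bach (2017) and Portier and Segers (2019) obtain fast Monte Carlo rates from many functions with known integrals. Weighting rows by means of columns, and conversely, also underlies the method of Arkhangelsky et al. (2021). Our estimator combines the ordered estimation of Raj (1956) with the least-mean-squares bound of Cesa-Bianchi, Long and Warmuth (1996); see Sanguiao Sande and Zhang (2021) for design-unbiased learning by sample splitting. The two-stage upper bound uses the double sampling device of Cesa-Bianchi, Shalev-Shwartz and Shamir (2011). The threshold that we find for this design has the same order as the detection threshold in the bipartite block model (Florescu and Perkins, 2016).

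## 2 Cross-classified sampling with known margins

### 2.1 Notations

We keep the vocabulary of ELFE. The population is $U_M\times U_D$, with $N_M$ maternities $i$, $N_D$ days $k$, and $N=N_MN_D$ cells. We estimate the mean $\mu=t_Y/N$ of a real variable $Y_{ik}$. Its analysis of variance decomposition is
$$Y_{ik}=\mu+a_i+b_k+e_{ik},\qquad a_i=\bar Y_{i\bullet}-\mu,\qquad b_k=\bar Y_{\bullet k}-\mu .$$
For a quantity indexed by maternities, days or cells, $\|\cdot\|^2$ is the population mean of its squared Euclidean norm. We put $\sigma^2=\|a\|^2+\|b\|^2+\|e\|^2$.

Simple random sampling without replacement is denoted by SI. By CCS we mean the product of independent SI samples $S_M$ and $S_D$, of sizes $n_M<N_M$ and $n_D<N_D$. The sampling fractions are $f_M$ and $f_D$. The two-stage design MD selects $S_M$ in the same way, and then an independent SI sample of $n_D$ days in each selected maternity. Under both designs, the HT estimator $\hat\mu_{HT}$ is the sample mean. Under CCS,
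$$V(\hat\mu_{HT})=\alpha_M\|a\|^2+\alpha_D\|b\|^2+\alpha_M\alpha_D\|e\|^2,\qquad \alpha_M=\frac{N_M-n_M}{n_M(N_M-1)}\le\frac1{n_M},\tag{2.1}$$
and $\alpha_D$ is defined in the same way.

We have an auxiliary variable $X_{ik}\in\mathbb R^q$. The case $q=1$ already exhibits all the phenomena below. We assume throughout:

**H1:** $|X_{ik}|\le1$ for all cells. The values $X_{ik}$ are observed on the sample, and the margins $\bar X_{i\bullet}$ and $\bar X_{\bullet k}$ are known.

Our estimators only use the margins of the sampled maternities and days. The lower bounds of Section 3 allow the use of all margins.

Let $Z_{ik}=X_{ik}-\bar X_{\bullet k}$. For coefficients $\beta=(\beta_k)_{k\in U_D}$ in $\mathbb R^q$, define
$$(T_M\beta)_i=\frac1{N_D}\sum_{k\in U_D}Z_{ik}^\top\beta_k,\qquad K_M(\lambda)=\min_\beta\left\{\|a-T_M\beta\|^2+\lambda\|\beta\|^2\right\}.$$
Thus $K_M$ measures how well the maternity effect of $Y$ is explained by the day-by-day profile of $X$. Exchanging maternities and days defines $T_D$ and $K_D$, which relate to the day effect $b$. By H1, $|Z_{ik}|\le2$ and $N_M^{-1}\sum_i|Z_{ik}|^2\le1$, so that
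$$\frac1N\sum_{i,k}(Z_{ik}^\top\beta_k)^2\le\|\beta\|^2.\tag{2.2}$$

### 2.2 A design-unbiased estimator

Given $S_D$, put
$$y(i)=\frac1{n_D}\sum_{k\in S_D}Y_{ik},\qquad z(i)=\frac1{\sqrt{n_D}}(Z_{ik})_{k\in S_D}.$$
The vector $z(i)$ is observed for $i\in S_M$, and its total over $U_M$ is zero. List $S_M$ in a uniformly random order $i_1,\dots,i_{n_M}$, and write $y_j=y(i_j)$ and $z_j=z(i_j)$. Fix $\eta\in(0,1)$. Starting from $c_1=y_1$ and $w_1=0$, compute
$$\varepsilon_j=y_j-c_j-w_j^\top z_j,\qquad (c_{j+1},w_{j+1})=(c_j,w_j)+\frac\eta5\,\varepsilon_j\,(1,z_j).\tag{2.3}$$
The correction for the sample of maternities is
$$\hat C_M=\sum_{j=1}^{n_M}\gamma_j\,w_j^\top\left(z_j+\frac{z_1+\dots+z_{j-1}}{N_M-j+1}\right),\qquad\gamma_j=\frac{N_M-n_M}{n_M(N_M-j)}.\tag{2.4}$$
The correction $\hat C_D$ is obtained by exchanging the two dimensions, and we set
$$\hat\mu=\hat\mu_{HT}-\hat C_M-\hat C_D .$$
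This estimator is linear in $Y$. Its weights sum to one and do not depend on $Y$, so that one set of weights serves all the variables of a survey. As in ridge calibration, the weights may be negative and need not reproduce the margins exactly.

**Theorem 1.** *Suppose that H1 holds. Under CCS, $\hat\mu$ is design-unbiased for every finite population, and*
$$V(\hat\mu)^{1/2}\le B_M^{1/2}+B_D^{1/2}+\frac{\sigma}{\sqrt{n_Mn_D}},$$
*where*
$$B_M=\frac{K_M(\lambda_M)+\lambda_M\sigma^2}{(1-\eta)\,n_M},\qquad\lambda_M=\frac2{n_D}+\frac6{\eta n_M},$$
*and $B_D$ is defined symmetrically.*

All proofs are in the Appendix. Compared with (2.1), the effects $\|a\|^2$ and $\|b\|^2$ are replaced by their unexplained parts.

## 3 Comparison with other sampling designs

### 3.1 Minimax risk

For $\delta\in[0,1]$, let $\mathcal P(\delta)$ be the class of populations $(X,Y)$ with $|X_{ik}|\le1$ and $\|Y\|\le1$, for which there exist $\beta$ and $\tilde\beta$ of norm at most one such that
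$$\|a-T_M\beta\|^2\le\delta^2+\frac1{N_D},\qquad\|b-T_D\tilde\beta\|^2\le\delta^2+\frac1{N_M}.\tag{3.1}$$
The coefficients are unknown to the statistician. The terms $1/N_D$ and $1/N_M$ have the order of the effects that independent cell-level noise creates in a finite population. For $\delta=1$, condition (3.1) is void. For $\delta=0$, the two effects are explained up to this noise level. No condition is placed on the rank of $X$, or on the form of the interaction $e$.

For example, take $X_{ik}=u_iv_k$ and $Y_{ik}=u_i$, where $u_i\in\{0,1\}$ and the signs $v_k$ sum to zero. Then $X$ and $Y$ are uncorrelated. Yet $a=T_Mv$ and $b=0$, so the population belongs to $\mathcal P(0)$.

A design $p$ is a probability distribution on the subsets of $U_M\times U_D$ that does not depend on $(X,Y)$. Its minimax risk is
$$R_p(\delta)=\inf_{\tilde\mu}\ \sup_{(X,Y)\in\mathcal P(\delta)}E_p(\tilde\mu-\mu)^2 .$$
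The infimum is over all estimators based on the labelled sample and on the margins of $X$. They may be biased, non-linear or randomized. The symbol $\asymp$ means that the ratio of the two sides lies between two positive absolute constants.

### 3.2 Comparison with two-stage sampling

We make the following assumption:

**H2:** $f_M\le1/4$ and $f_D\le1/4$.

**Theorem 2.** *Suppose that H1 and H2 hold. For all $\delta\in[0,1]$,*
$$R_{CCS}(\delta)\asymp\frac{\delta^2}{\min(n_M,n_D)}+\frac1{\min(n_M,n_D)^2},\tag{3.2}$$
$$R_{MD}(\delta)\asymp\frac1{n_M}\min\left\{1,\ \delta^2+\frac1{n_M}+\frac1{n_D}+\sqrt{\frac{N_D}{n_Mn_D^2}}\right\}.\tag{3.3}$$
*In particular, if $n_M=n_D=n$,*
$$R_{CCS}(0)\asymp\frac1{n^2},\qquad\frac{R_{MD}(0)}{R_{CCS}(0)}\asymp\min\left(n,\ f_D^{-1/2}\right).\tag{3.4}$$

For $\delta=1$, the rates are $1/\min(n_M,n_D)$ and $1/n_M$. In order of magnitude, the ranking found by Juillard et al. (2017) for the HT estimator then holds for the best estimators too. For $\delta=0$, equation (3.4) shows that the ranking is reversed as soon as $n\to\infty$ and $f_D\to0$.

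The square root in (3.3) is the price of not sharing days. Under MD, two sampled maternities have on average $n_D^2/N_D$ days in common. The margins improve on the order $1/n_M$ only if this overlap is large compared with $1/n_M$. When $N_D\ge n_Mn_D^2$, no estimator gains more than a constant factor in the worst case.

The reversal does not occur for all allocations. If $n_M\ge n_D$, the ratio $R_{CCS}(0)/R_{MD}(0)$ tends to zero if and only if both $n_D^2/n_M$ and $N_Dn_D^2/n_M^3$ tend to infinity. With few days and many maternities, as in ELFE, two-stage sampling may remain preferable.

### 3.3 Optimality among all designs

The cost of a survey depends on the number of maternities to be recruited, as well as on the number of cells. Let $\mathcal D(n,m)$ be the set of designs whose samples contain at most $m$ cells, located in at most $n$ maternities.

**Theorem 3.** *Suppose that H1 holds, that $n\le\min(N_M,N_D)/4$ and that $n\le m\le N/4$. For all $\delta\in[0,1]$,*
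$$\inf_{p\in\mathcal D(n,m)}R_p(\delta)\asymp\frac{\delta^2}n+\frac1{n^2}+\frac1m .$$
*This rate is attained, simultaneously for all $\delta$, by averaging $\hat\mu$ (with $\eta=1/2$) over $B=\lceil n^2/m\rceil$ independent crossed samples of size $\lfloor n/B\rfloor\times\lfloor n/B\rfloor$. The lower bound of order $1/m$ holds without any restriction on the number of maternities.*

The replicated crossed design uses at most $n$ days, whereas its competitors may use any number of days. For $m=n^2$, it is a single crossed sample.

## 4 Results under a superpopulation model

### 4.1 A central-limit theorem

We now consider the model
$$(X_{ik},Y_{ik})=F(U_i,V_k,W_{ik}),\tag{4.1}$$
where $F$ is a fixed bounded measurable function and the $U_i$, $V_k$, $W_{ik}$ are independent and uniform on $[0,1]$. This is the general form of a bounded dissociated array with exchangeable rows and columns (Aldous, 1981).

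Let $a^\circ(u)=E(Y_{11}\mid U_1=u)-E(Y_{11})$ and $x(u,v)=E(X_{11}\mid U_1=u,V_1=v)$. Let $x_M(u)$ and $x_D(v)$ be the margins of $x$, and $\bar x$ its mean. For $\beta\in L^2([0,1];\mathbb R^q)$, put
$$\mathcal T_M\beta(u)=\int_0^1\{x(u,v)-x_D(v)\}^\top\beta(v)\,dv .$$
Let $r_M$ be the component of $a^\circ$ orthogonal to the range of $\mathcal T_M$, and $\tau_M^2=\int r_M^2$. Define $r_D$ and $\tau_D$ symmetrically, and set
$$V_*=\frac{1-f_M}{n_M}\tau_M^2+\frac{1-f_D}{n_D}\tau_D^2,\qquad\hat V=\frac{1-f_M}{n_M^2}\sum_j\varepsilon_{M,j}^2+\frac{1-f_D}{n_D^2}\sum_j\varepsilon_{D,j}^2 .$$
Here $\varepsilon_{M,j}$ and $\varepsilon_{D,j}$ are the errors (2.3) in the two dimensions. The variance estimator $\hat V$ is always non-negative. We assume:

**H3:** $n_M\to\infty$, the ratio $n_M/n_D$ is bounded away from $0$ and $\infty$, $\eta\to0$ and $\eta n_M\to\infty$.

**Theorem 4.** *Suppose that (4.1) and H1-H3 hold. Under the joint distribution of the model and of CCS,*
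$$E(\hat\mu-\mu)^2=V_*+o(n_M^{-1}),\qquad\hat V=V_*+o_P(n_M^{-1}).$$
*If moreover $\tau_M+\tau_D>0$, then $(\hat\mu-\mu)/\hat V^{1/2}\to_{\mathcal L}\mathcal N(0,1)$.*

For illustration, let $X_{ik}$ indicate whether $U_i+V_k$ modulo 1 falls in $[0,\omega]$, where $\omega\in(0,1)$ is irrational. The margins of $x$ are constant. No Fourier coefficient of the indicator of $[0,\omega]$ vanishes, so the ranges of $\mathcal T_M$ and $\mathcal T_D$ contain all the centred trigonometric polynomials. Hence $\tau_M=\tau_D=0$. This one binary variable gives a mean squared error $o(n_M^{-1})$ for every variable $Y$ generated by (4.1).

### 4.2 Asymptotic efficiency

To show that $V_*$ cannot be reduced, we work in the limit $N_M=N_D=\infty$. The observed margins are then $x_M(U_i)$ and $x_D(V_k)$, the parameter is $\mu=E(Y_{11})$, and $\hat\mu$ is defined by passing to the limit in (2.4). We assume:

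**H4:** $X_{ik}=x(U_i,V_k)+\xi_{ik}$, with $\sup|X_{ik}|<1$. The $\xi_{ik}$ are i.i.d., are independent of the $U$'s, $V$'s and $Y$'s, and have a density with finite Fisher information for location.

**Theorem 5.** *Suppose that $N_M=N_D=\infty$, that (4.1), H3 and H4 hold, and that $\tau_M+\tau_D>0$. There are local alternatives $P_\theta$, $\theta\in\mathbb R$, with means $\mu_\theta$, such that $P_0$ is the given model and the following holds. For each $\theta$, $P_\theta$ differs from $P_0$ by uniformly vanishing changes in $x$ and in the densities of $U_i$ and $V_k$. Under $P_\theta$, $(\hat\mu-\mu_\theta)/V_*^{1/2}\to_{\mathcal L}\mathcal N(0,1)$. Every estimator $\tilde\mu$ satisfies*
$$\lim_{A\to\infty}\ \liminf_{n_M\to\infty}\ \sup_{|\theta|\le A}\frac{E_\theta(\tilde\mu-\mu_\theta)^2}{V_*}\ge1 .$$

## 5 Conclusion

Observing all the maternities on the same days inflates the variance of the HT estimator, but it also allows the margins of an auxiliary variable to be fully used. Theorem 2 determines, up to constants, which of the two effects prevails on the classes $\mathcal P(\delta)$. When the auxiliary variable explains the main effects, a square crossed sample is rate-optimal among all designs with the same number of cells.

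Our upper bounds are for SI designs with full response, and the constants have not been optimized. Unequal probabilities, adaptive designs, confidence intervals when $\tau_M=\tau_D=0$, and the numerical behaviour of $\hat\mu$ on survey data are not treated here.

## 7 Appendix

In A.1-A.4, $C$ denotes an absolute constant. We often use the fact that the mean of an SI sample of size $n$ has a variance at most $1/n$ times the population mean square, taken about any constant.

### A.1 Proof of Theorem 1

Write $n=n_M$, and let $E_j$ be the design expectation given $S_D$ and $i_1,\dots,i_{j-1}$. For any function $g$ on $U_M$ with mean $\bar g$,
$$\frac1n\sum_{j=1}^ng(i_j)-\bar g=\sum_{j=1}^n\gamma_j\{g(i_j)-E_jg(i_j)\}.\tag{A.1}$$
To see this, suppose that $\bar g=0$ and put $s_j=g(i_1)+\dots+g(i_j)$. Then $E_jg(i_j)=-s_{j-1}/(N_M-j+1)$, so that
$$\frac{g(i_j)-E_jg(i_j)}{N_M-j}=\frac{s_j}{N_M-j}-\frac{s_{j-1}}{N_M-j+1},$$
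and the sum telescopes. The same expression for $E_j$ shows that $\hat C_M=\sum_j\gamma_jw_j^\top(z_j-E_jz_j)$.

Let $\bar a$, $\bar b$ and $\bar e$ be the sample means of the three effects. The population mean of $y(i)$ is $\mu+\bar b$. Put $\varepsilon_1^\circ=y_1-\mu-\bar b$, and $\varepsilon_j^\circ=\varepsilon_j$ for $j\ge2$. Since $(c_j,w_j)$ is fixed under $E_j$ for $j\ge2$, (A.1) gives
$$G_M:=\bar a+\bar e-\hat C_M=\sum_j\gamma_j(\varepsilon_j^\circ-E_j\varepsilon_j^\circ).\tag{A.2}$$
With $G_D$ defined symmetrically,
$$\hat\mu-\mu=G_M+G_D-\bar e.\tag{A.3}$$
Each term is centred, which proves unbiasedness. By (2.1), $E\bar e^2\le\sigma^2/(n_Mn_D)$. By Minkowski's inequality, it remains to prove that $EG_M^2\le B_M$.

For any $(c,w)$, put $\tilde\varepsilon_j=y_j-c-w^\top z_j$ and $D_j=(c_j-c)^2+|w_j-w|^2$. As $1+|z_j|^2\le5$,
$$D_{j+1}-D_j\le\frac\eta5\left\{2\varepsilon_j(\tilde\varepsilon_j-\varepsilon_j)+\eta\varepsilon_j^2\right\}\le\frac\eta5\left\{\frac{\tilde\varepsilon_j^2}{1-\eta}-\varepsilon_j^2\right\}.\tag{A.4}$$
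Summing gives $\sum_j\varepsilon_j^2\le(1-\eta)^{-1}\sum_j\tilde\varepsilon_j^2+5D_1/\eta$.

Fix $\beta$, and take $c=\mu+\bar b$ and $w=n_D^{-1/2}(\beta_k)_{k\in S_D}$. Then $E(\varepsilon_1^\circ)^2\le\sigma^2$ and $ED_1\le\sigma^2+\|\beta\|^2$. Moreover,
$$\tilde\varepsilon_j=a_{i_j}+\frac1{n_D}\sum_{k\in S_D}(e_{i_jk}-Z_{i_jk}^\top\beta_k).$$
Given $i_j$, this variable has mean $(a-T_M\beta)_{i_j}$. Bounding its conditional variance and using (2.2), we get
$$E\tilde\varepsilon_j^2\le\|a-T_M\beta\|^2+2(\sigma^2+\|\beta\|^2)/n_D .$$
We combine these bounds, use $1+5/\eta\le6/\eta$, and minimize over $\beta$. This yields
$$\frac1n\sum_jE(\varepsilon_j^\circ)^2\le\frac{K_M(\lambda_M)+\lambda_M\sigma^2}{1-\eta}.\tag{A.5}$$
The terms in (A.2) are orthogonal and $\gamma_j\le1/n$. Hence $EG_M^2\le B_M$. ∎

### A.2 Proof of the upper bounds in Theorems 2 and 3

**Crossed designs.** On $\mathcal P(\delta)$ we have $\sigma\le1$ and $K_M(\lambda)\le\delta^2+1/n_D+\lambda$, and similarly for $K_D$. Theorem 1 with $\eta=1/2$ gives the upper bound in (3.2).

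In Theorem 3, we have $B\le n$ and $\nu=\lfloor n/B\rfloor\ge n/(2B)$. The replicates use at most $B\nu\le n$ maternities and $B\nu^2\le m$ cells. Their average is unbiased, with variance at most
$$\frac CB\left(\frac{\delta^2}\nu+\frac1{\nu^2}\right)\le4C\left(\frac{\delta^2}n+\frac1{n^2}+\frac1m\right).$$

**Two-stage sampling.** The HT estimator has variance at most $\sigma^2/n_M\le1/n_M$. This settles the cases $n_M=1$ and $n_D\le2$. Otherwise, put
$$\nu=\lfloor n_M/2\rfloor,\qquad d=\lfloor n_D/3\rfloor,\qquad\lambda=100\left(\frac1\nu+\frac1d+\sqrt{\frac{N_D}{\nu d^2}}\right),\qquad h=\frac1{\lambda\nu}.$$
Let $\beta^*$ satisfy (3.1), and put $\rho=a-T_M\beta^*$. It suffices to construct an estimator with risk at most $C(\lambda+\|\rho\|^2)/n_M$.

*Step 1: independent batches.* In each sampled maternity, list the sampled days in random order. Generate draws one at a time: repeat each distinct day already drawn with probability $1/N_D$, and otherwise take the next day on the list. The first $3d$ draws are i.i.d. and uniform on $U_D$. Split them into three batches of size $d$.

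*Step 2: the recursion.* Consider the Euclidean space of pairs $\theta=(c,\beta)$, with $\|\theta\|^2=c^2+\|\beta\|^2$. Define $\phi_{ik}$ by $\langle\theta,\phi_{ik}\rangle=c+Z_{ik}^\top\beta_k$. The $\beta$-component of $\phi_{ik}$ equals $N_DZ_{ik}$ at day $k$ and zero elsewhere. Let $\phi_i$ and $\Gamma_i$ be the mean and the covariance operator of $\phi_{ik}$ for uniform $k$. Since $|Z_{ik}|\le2$,
$$\|\phi_i\|^2\le5,\qquad\Gamma_i\preceq4I,\qquad\operatorname{tr}\Gamma_i\le4N_D.\tag{A.6}$$
Order $S_M$ at random, and start from $\theta_1=0$. For $j\le\nu$, let $\varepsilon_j$ be the mean of $Y_{i_jk}-\langle\theta_j,\phi_{i_jk}\rangle$ over the first batch. Let $\hat\phi_j$ be the mean of $\phi_{i_jk}$ over the second batch. Set
$$\theta_{j+1}=\theta_j+h\,\varepsilon_j\hat\phi_j .$$

*Step 3: a potential function.* The step $h$ is in general too large for the argument in (A.4). We therefore give little weight to the directions that hardly affect the predictions. Let $\theta^*=(\mu,\beta^*)$, so that $\|\theta^*\|^2\le2$ and $\bar Y_{i\bullet}-\langle\theta^*,\phi_i\rangle=\rho_i$. Put $\Delta_j=\theta_j-\theta^*$, $\mathcal R_j=U_M\setminus\{i_1,\dots,i_{j-1}\}$, $\kappa_j=N_M/|\mathcal R_j|\in[1,2]$, and
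$$\Sigma_j=\frac1{N_M}\sum_{i\in\mathcal R_j}\phi_i\otimes\phi_i,\qquad P_j=I-\lambda(\Sigma_j+\lambda I)^{-1},\qquad Q_j=P_j+\frac I{\lambda d},$$
$$\ell_j=\langle\Delta_j,\Sigma_j\Delta_j\rangle,\qquad\Phi_j=\langle\Delta_j,Q_j\Delta_j\rangle .$$
The operator $Q_j$ commutes with $\Sigma_j$, and
$$Q_j\preceq2I,\qquad P_j\Sigma_j=\Sigma_j-\lambda P_j,\qquad\operatorname{tr}P_j\le5/\lambda,\qquad\|\Delta_j\|^2/d\le\lambda\Phi_j.\tag{A.7}$$
Since $\Sigma_{j+1}\preceq\Sigma_j$ and inversion reverses the order, $Q_{j+1}\preceq Q_j$. Therefore
$$\Phi_{j+1}\le\Phi_j+2h\varepsilon_j\langle Q_j\Delta_j,\hat\phi_j\rangle+h^2\varepsilon_j^2\langle\hat\phi_j,Q_j\hat\phi_j\rangle.\tag{A.8}$$

Let $E_j$ now denote the expectation given the first $j-1$ steps. The two batches are independent given $i_j$. By the Cauchy-Schwarz inequality and (A.7),
$$\begin{aligned}E_j\{\varepsilon_j\langle Q_j\Delta_j,\hat\phi_j\rangle\}&=\frac{\kappa_j}{N_M}\sum_{i\in\mathcal R_j}(\rho_i-\langle\Delta_j,\phi_i\rangle)\langle Q_j\Delta_j,\phi_i\rangle\\&\le\kappa_j\left(2\|\rho\|\ell_j^{1/2}-\ell_j+\lambda\Phi_j\right)\\&\le4\|\rho\|^2-\ell_j/2+2\lambda\Phi_j .\end{aligned}$$
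By (A.6), (A.7) and the choice of $\lambda$,
$$hE_j\{\langle\hat\phi_j,Q_j\hat\phi_j\rangle\mid i_j\}\le h\left(10+\frac{20}{\lambda d}+\frac{4N_D}{\lambda d^2}\right)\le\frac{11}{100}+\frac4{100^2}<\frac18 .$$
By (2.2) and $\|Y\|\le1$,
$$E_j\varepsilon_j^2\le\kappa_j\left(2\|\rho\|^2+2\ell_j+\frac{2+2\|\theta_j\|^2}d\right)\le4\|\rho\|^2+4\ell_j+\lambda+8\lambda\Phi_j .$$
Inserting these three bounds in (A.8) gives
$$E_j\Phi_{j+1}\le(1+5/\nu)\Phi_j-h\ell_j/2+h(9\|\rho\|^2+\lambda).$$
Since $\Phi_1\le4$, iteration yields $E\Phi_j\le e^5(5+9\|\rho\|^2/\lambda)$ for $j\le\nu+1$. Summing the same inequality over $j$, and using (A.7), we obtain
$$\frac1\nu\sum_{j\le\nu}E\ell_j+\max_{j\le\nu}\frac{E\|\theta_j\|^2}d\le C(\lambda+\|\rho\|^2).\tag{A.9}$$

*Step 4: the estimator.* Let $\bar\theta=(\bar c,\bar\beta)=\nu^{-1}\sum_{j\le\nu}\theta_j$. The variable $Y_{ik}-Z_{ik}^\top\bar\beta_k$ has population mean $\mu$. Let $t_j$ be its mean over the third batch of maternity $i_j$, and put
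$$\tilde\mu=\frac1{N_M}\sum_{j\le\nu}t_j+\frac{N_M-\nu}{N_M(n_M-\nu)}\sum_{j>\nu}t_j .$$
Given the draws used in Step 2, $\tilde\mu$ is unbiased, and its coefficients are at most $2/n_M$. Separating the two stages, its conditional variance is at most
$$\frac2{n_M}\left\{\frac1{N_M}\sum_{i\in\mathcal R_{\nu+1}}(\bar Y_{i\bullet}-\langle\bar\theta,\phi_i\rangle)^2+\frac{2+2\|\bar\theta\|^2}d\right\}.$$
By convexity, and since $\mathcal R_{\nu+1}\subset\mathcal R_j$, the first term in braces is at most $2\|\rho\|^2+2\nu^{-1}\sum_j\ell_j$. The required bound follows from (A.9). ∎

### A.3 Proof of the lower bounds common to all designs

It suffices to construct populations with a scalar $X$.

**Lemma 1.** *Consider a random population with $|X_{ik}|\le1$, and random coefficients $\beta,\tilde\beta$, such that*
$$\Psi=\|Y\|^2+\|\beta\|^2+\|\tilde\beta\|^2+\frac{\|a-T_M\beta\|^2}{\delta^2+1/N_D}+\frac{\|b-T_D\tilde\beta\|^2}{\delta^2+1/N_M}$$
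*satisfies $E\Psi\le C_0$. If every estimator satisfies $P(|\tilde\mu-\mu|\ge t)\ge p_0$ under the design $p$, then $R_p(\delta)\ge p_0^2t^2/(4C_0)$.*

*Proof.* Put $\Lambda=2C_0/p_0$. On $\{\Psi\le\Lambda\}$, the population $(X,Y/\sqrt\Lambda)$ belongs to $\mathcal P(\delta)$. By Markov's inequality, this event fails with probability at most $p_0/2$. With probability at least $p_0/2$, the rescaled population is therefore in the class and its mean is estimated with an error at least $t/\sqrt\Lambda$. ∎

We use three priors, in which the $\xi$'s are independent standard normal variables and $\tilde\beta=0$. In each case $\mu$ is normal given the data. If its conditional variance is always at least $t^2$, Lemma 1 applies with $p_0=0.3$.

**(i) At most $m\le N/4$ cells.** Take $X=0$, $\beta=0$ and $Y_{ik}=\xi_0+\xi_{ik}$. Then $E\Psi\le4$. The conditional variance of $\xi_0$ is at least $1/(m+1)$, so that of $\mu$ is at least $(3/4)^2/(m+1)$.

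**(ii) At most $n\le N_M/4$ maternities.** Take $X=0$, $\beta=0$ and $Y_{ik}=\delta(\xi_0+\xi_i)$. Then $E\Psi\le3$, and the conditional variance of $\mu$ is at least $(3/4)^2\delta^2/(n+1)$.

**(iii) At most $n\le\min(N_M,N_D)/4$ maternities.** Let $L$ be a power of two with $2n\le L<4n$, and let $H$ be a Hadamard matrix of order $L$. Form $L$ disjoint groups of $\lfloor N_M/L\rfloor$ maternities, and $L$ disjoint groups of $\lfloor N_D/L\rfloor$ days. The population shares $p_M$ and $p_D$ of one group lie in $[1/(2L),1/L]$. For $i$ in group $g$ and $k$ in group $g'$, put
$$X_{ik}=H_{gg'},\qquad\beta_k=\frac{(H^\top\xi)_{g'}}{p_DL^{3/2}} .$$
Put $Y_{ik}=\xi_g/\sqrt L$ for $i$ in group $g$ and all $k$. All remaining values are zero.

Since $HH^\top=LI$, we have $N_D^{-1}\sum_kX_{ik}\beta_k=\bar Y_{i\bullet}$, hence $T_M\beta=a$. Also $b=0$ and $\|\beta\|^2\le2|\xi|^2/L$, so that $E\Psi\le3$. At least $L/2$ groups of maternities are not sampled. The conditional variance of $\mu$ is thus at least $p_M^2/2\ge1/(128n^2)$.

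These bounds complete the proof of Theorem 3. Bounds (ii) and (iii), applied to the dimension with the smaller sample size, complete the proof of (3.2).

For MD, (i) and (ii) give the terms $1/(n_Mn_D)$ and $\delta^2/n_M$. The term $1/n_M^2$ follows from (iii) if $n_M\le n_D$, and from (i) otherwise. ∎

### A.4 Proof of the remaining lower bound in (3.3)

Write $n=n_M$ and
$$s^2=\frac1{10}\min\left\{1,\sqrt{\frac{N_D}{nn_D^2}}\right\}.$$
We must prove that $R_{MD}(0)\ge s^2/(Cn)$. If $N_D<n$, this follows from (i), so we assume that $N_D\ge n$.

*Step 1: two priors.* Let $D=\lceil N_M/(2\sqrt n)\rceil$. By H2, $1/(2\sqrt n)\le D/N_M\le1/\sqrt n$. The vector $u\in\{0,1\}^{U_M}$ is uniform among those with $\lfloor N_M/2\rfloor$ ones under $\Pi_0$, and among those with $\lfloor N_M/2\rfloor+D$ ones under $\Pi_1$. Put $Y_{ik}=su_i$. The two values of $\mu$ differ by at least $s/(2\sqrt n)$.

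Group the days into $\lfloor N_D/2\rfloor$ fixed pairs $\{k,k^*\}$. Given $u$, proceed independently for each pair as follows.

- Draw $v_k$, equal to $0$ with probability $1/2$ and to $\pm1$ with probability $1/4$ each.
- Independently, draw a uniform maximum matching of $U_M$. Let $i'$ denote the partner of $i$.
- Independently for each matched couple, draw $X_{ik}=-X_{i'k}\in\{-1,1\}$, where $X_{ik}$ has mean $sv_k(u_i-u_{i'})$.
- Put $X_{ik^*}=-X_{ik}$ and $v_{k^*}=-v_k$.

An unmatched maternity receives $X=0$, and an unpaired day receives $X=0$ and $v=0$. All the margins of $X$ are exactly zero, so they carry no information.

*Step 2: the condition of Lemma 1.* We have $E(X_{ik}\mid u,v)=\kappa v_ka_i$, where $\kappa=N_M/(N_M-1)$ if $N_M$ is even and $\kappa=1$ otherwise. Take $\tilde\beta=0$ and $\beta_k=c_0v_k$, with $c_0=N_D/(\kappa\lfloor N_D/2\rfloor)\le5/2$. Given $u$, the variable $(T_M\beta)_i$ has mean $a_i$ and variance at most $c_0^2/N_D$. Since $b=0$, we get $E\Psi\le1+2c_0^2<14$.

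*Step 3: the information in $Y$.* We bound the Kullback-Leibler divergence of the law of the data under $\Pi_1$ from its law under $\Pi_0$. The sample has the same law under both priors, and we condition on it. Reveal the values $u_i$, $i\in S_M$, one at a time. By H2, each conditional success probability under $\Pi_0$ lies in $[1/3,2/3]$. It differs from its value under $\Pi_1$ by at most $4D/(3N_M)$. Bounding each divergence by the $\chi^2$ divergence, the total contribution is at most
$$n\cdot\frac92\left(\frac{4D}{3N_M}\right)^2\le8 .$$

*Step 4: the information in $X$.* Condition also on $(u_i)_{i\in S_M}$. The two conditional laws of $u$ can be coupled as $(u^0,u^1)$, with $u^0$ and $u^1$ differing at exactly $D$ unsampled maternities. By joint convexity of the divergence, it suffices to bound it for fixed $(u^0,u^1)$. The pairs of days are then independent, and their contributions add up.

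Fix a pair $\{k,k^*\}$. Let $A$ be the set of maternities observed on $k$ or $k^*$, and $r=|A|$. The data for this pair are a function of $(X_{ik})_{i\in A}$. Reveal in addition the matched couples contained in $A$, and the unmatched maternity if it lies in $A$. The law of this extra information does not depend on $u$. Discard the unmatched maternity and one member of each revealed couple, which loses nothing, and call $A'$ the remaining set.

With respect to the uniform law on $\{-1,1\}^{A'}$, the conditional density of $(X_{ik})_{i\in A'}$ is
$$p_u(x)=E\prod_{i\in A'}\{1+sv_kx_i(u_i-u_{i'})\}=1+\frac12\sum_Js^{|J|}m_J(u)\prod_{i\in J}x_i .$$
The sum is over the non-empty subsets $J\subset A'$ of even size, and $m_J(u)=E\prod_{i\in J}(u_i-u_{i'})$. Since $v_k=0$ with probability $1/2$, we have $p_u\ge1/2$.

Each unrevealed partner is uniform on $U_M\setminus A$. It falls among the $D$ maternities where $u^0$ and $u^1$ differ with probability at most $4D/(3N_M)$. The products lie in $[-1,1]$, so that $|m_J(u^1)-m_J(u^0)|\le3|J|/\sqrt n$. By the $\chi^2$ bound and Parseval's identity, the divergence for this pair is at most
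$$\frac9{2n}\sum_{j\ge2}\binom rjj^2s^{2j}\le\frac9n\,s^4\,r(r-1)(1+s^2)^{r-2}.$$

Under MD, $r$ is binomial with parameters $n$ and $\pi\le2n_D/N_D$. Hence
$$E\{r(r-1)(1+s^2)^{r-2}\}\le n^2\pi^2e^{n\pi s^2},$$
where $n\pi s^2\le0.2\sqrt{n/N_D}\le0.2$. The sum over all pairs is therefore at most $18e^{0.2}s^4nn_D^2/N_D<1$.

*Step 5: conclusion.* The total divergence is at most 9. The Bretagnolle-Huber inequality states that the two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$ (Tsybakov, 2009, Lemma 2.6). Under the prior $(\Pi_0+\Pi_1)/2$, every estimator thus has an error at least $s/(4\sqrt n)$ with probability at least $e^{-9}/4$. Lemma 1 completes the proof of Theorem 2. ∎

### A.5 Proof of Theorem 4

We return to the notations of A.1, and write $r(i)=r_M(U_i)$. Constants may now depend on $F$.

For a bounded function $\beta$, take $\beta_k=\beta(V_k)$. The law of large numbers gives $E\|a-T_M\beta\|^2\to\int(a^\circ-\mathcal T_M\beta)^2$. Bounded functions are dense in $L^2$ and $\lambda_M\to0$, so $\limsup EK_M(\lambda_M)\le\tau_M^2$. By (A.5),
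$$\limsup\frac1n\sum_jE\varepsilon_j^2\le\tau_M^2.\tag{A.10}$$

We next show that $E\{\varepsilon_jr(i_j)\}\to\tau_M^2$ uniformly in $j\ge2$. Write
$$\varepsilon_j=(y_j-y_1)-(c_j-y_1,w_j)^\top(1,z_j).$$
As $\int r_M=0$, the first term contributes $\int a^\circ r_M=\tau_M^2$. For the second term, (A.4) with $(c,w)=(y_1,0)$ gives $|(c_j-y_1,w_j)|^2\le C\eta n$.

The vector $E_j\{r(i_j)(1,z_j)\}$ is the mean of $r(i)(1,z(i))$ over the maternities not yet drawn. Orthogonality to the range of $\mathcal T_M$ implies that $\int x(u,v)r_M(u)\,du=0$ for almost all $v$. Given $V_k$, the variables $r(i)X_{ik}$ are thus independent and centred, as are the $r(i)$. It follows that
$$E\left|E_j\{r(i_j)(1,z_j)\}\right|^2\le\frac{5\tau_M^2}{N_M-n}.$$
By the Cauchy-Schwarz inequality and H2, the second term contributes $O(\sqrt\eta)$, which proves the claim.

Expanding the square and using (A.10), we get
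$$\frac1n\sum_{j\ge2}E\{\varepsilon_j-r(i_j)\}^2\to0.\tag{A.11}$$
Hence $n^{-1}\sum_j\varepsilon_j^2\to\tau_M^2$ in probability. With the symmetric statement, this proves the result for $\hat V$.

Let $L_M$ be the sample mean of $r(i)$ minus its population mean, and define $L_D$ symmetrically. By (A.1), (A.2) and (A.11), $E(G_M-L_M)^2=o(1/n)$. Then (A.3) gives
$$E(\hat\mu-\mu-L_M-L_D)^2=o(1/n).\tag{A.12}$$
The variables $L_M$ and $L_D$ are independent weighted sums of centred i.i.d. variables, with weights $O(1/n)$ and total variance $V_*$. This gives the mean squared error. If $\tau_M+\tau_D>0$, asymptotic normality follows from Lindeberg's theorem. ∎

### A.6 Proof of Theorem 5

Norms are now those of $L^2[0,1]$, and $n=n_M$. Expansion (A.12) remains valid for $N_M=N_D=\infty$. Indeed, it holds along all sequences of population sizes satisfying H2, and for fixed sample sizes its terms converge in $L^2$ as $N_M,N_D\to\infty$.

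*Step 1: a least favourable direction.* Minimize $\|a^\circ-\mathcal T_M(\beta+c)\|^2+\|\beta\|^2/n$ over functions $\beta$ and constants $c\in\mathbb R^q$, and let $g_M=a^\circ-\mathcal T_M(\beta+c)$ at the minimum. The function $g_M$ is centred. The normal equations give $\int g_Mx_M=0$ and $\mathcal T_M^*g_M=\beta/n$.

The minimum tends to $\tau_M^2$, while $\|g_M\|^2=\tau_M^2+\|g_M-r_M\|^2$. Therefore
$$\|g_M-r_M\|\to0,\qquad\|\beta\|^2=o(n),\qquad\|\mathcal T_M^*g_M\|^2=o(1/n).$$
Moreover, $\sup|g_M|=o(\sqrt n)$. Indeed, $|\mathcal T_M\beta|\le2\|\beta\|$, and $\mathcal T_Mc$ has norm $o(\sqrt n)$ in a fixed finite-dimensional space of bounded functions. Define $g_D$ symmetrically, and put
$$\psi_D(v)=\int x(u,v)g_M(u)\,du,\qquad\psi_M(u)=\int x(u,v)g_D(v)\,dv .$$
We have $\psi_D=\mathcal T_M^*g_M$ and $\psi_M=\mathcal T_D^*g_D$. Both functions are centred, with squared norm $o(1/n)$.

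*Step 2: the alternatives.* Put $t_M=\theta/(n_MV_*^{1/2})$ and $t_D=\theta/(n_DV_*^{1/2})$, which are $O(n^{-1/2})$. For large $n$, define $P_\theta$ by giving $U_i$ and $V_k$ the densities $1+t_Mg_M$ and $1+t_Dg_D$, and by replacing $x$ with
$$x_\theta(u,v)=x(u,v)-t_M\psi_D(v)-t_D\psi_M(u)+t_Mt_D\int\psi_Dg_D .$$
The conditional law of $Y$ and the law of $\xi$ are unchanged. Direct integration shows that the margins of $x_\theta$ under the new densities are still $x_M$ and $x_D$. Also,
$$\mu_\theta-\mu=t_M\int a^\circ g_M+t_D\int b^\circ g_D+O(1/n)=\{\theta+o(1)\}V_*^{1/2},\tag{A.13}$$
where $b^\circ$ is the analogue of $a^\circ$ for days.

We have $\iint|x_\theta-x|^2=o(n^{-2})$. By H4, the squared Hellinger distance between the laws of $\xi$ and $\xi+t$ is $O(|t|^2)$. There are $O(n^2)$ sampled cells. Putting back $x$ in place of $x_\theta$ in these cells, with the same reported margins, therefore changes the law of the data by $o(1)$ in total variation, uniformly for bounded $\theta$.

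*Step 3: local asymptotic normality.* After this replacement, the data are obtained from the sampled $U_i$ and $V_k$ by a randomization that does not depend on $\theta$. By Step 1, the log-likelihood ratio of these latent variables is
$$\theta\zeta_n-\theta^2/2+o_P(1),\qquad\zeta_n=(L_M+L_D)/V_*^{1/2}\to_{\mathcal L}\mathcal N(0,1).$$
The limit law of $\hat\mu$ under $P_\theta$ follows from (A.12), (A.13) and Le Cam's third lemma.

Under such an expansion, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that, for any statistics $\hat\theta_n$ and any $M>0$,
$$\lim_{A\to\infty}\liminf_n\sup_{|\theta|\le A}E_\theta\min\{(\hat\theta_n-\theta)^2,M\}\ge E\min(\zeta^2,M),\qquad\zeta\sim\mathcal N(0,1).$$
Apply this to $\hat\theta_n=(\tilde\mu-\mu)/V_*^{1/2}$. The loss is bounded and Lipschitz, so the inequality transfers to $P_\theta$ and to $\mu_\theta$ by Step 2. Letting $M\to\infty$ completes the proof. ∎
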